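# The Exact Tradeoff between Risk and Confidence for Nonparametric Regression in Interpolation Space: Optimal Preconditioned Gradient Descent and a Critical Level for Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li (2026) proved that a two-layer ReLU network trained by preconditioned gradient descent (PGD) learns a target in an interpolation space at the minimax rate. Their bound avoids the factor $\log^2(1/\delta)$ found in bounds for vanilla gradient descent (GD) at confidence $1-\delta$. We determine what any method can achieve at this confidence. Whenever $\log(1/\delta)=o(n)$, we compute the minimax $(1-\delta)$-quantile of the risk up to a factor $1+o(1)$. This gives the exact exponent of the least possible failure probability and extends Pinsker's theorem to large deviations. A network trained by PGD attains the bound, with a new preconditioner that needs neither the covariate distribution nor auxiliary data. Vanilla GD pays no logarithmic factor, but its failure probability is exponentially larger than necessary. We also find a phase transition for adaptation. One James–Stein preconditioner is asymptotically minimax for all our smoothness classes up to an explicit critical confidence level. No estimator can extend this property beyond that level, and we compute the exact price, a factor between 1 and 2.

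**Keywords:** Nonparametric Regression, Preconditioned Gradient Descent, Minimax Quantile, Large Deviations, Adaptation

## 1. Introduction

Wide neural networks trained by gradient methods behave like kernel estimators built from the Neural Tangent Kernel (NTK) of Jacot et al. (2018). If the NTK eigenvalues decay like $j^{-\beta}$ and the target has source exponent $s$, the minimax rate for $n$ observations is $J/n$, where

$$J=n^{1/(s\beta+1)}.$$

The standard guarantees at confidence $1-\delta$ multiply this rate by $\log^2(1/\delta)$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Li et al., 2024).

Yang and Li (2026) removed this factor for $s\ge3$ with a preconditioner built from $s$, the covariate distribution and an auxiliary sample. The training data contribute only $\exp(-\Theta(J))$ to their failure probability. They leave open whether the logarithmic loss of vanilla GD is real, and whether PGD can adapt to unknown smoothness.

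Behind both problems is a more basic one. How reliable can an estimator be while its risk stays of minimax order? The exponent $\Theta(J)$ does not answer this, because its constant can be traded against the constant in the risk. Pinsker's theorem (Pinsker, 1980) identifies one endpoint of this tradeoff. We determine the whole curve, the preconditioner that attains it, and the part of it that an adaptive estimator can reach.

Section 2 gives the setup and Section 3 summarizes the results. Section 4 describes training, and Section 5 states the theorems. Section 6 derives them from key lemmas, and the appendix contains the remaining proofs.

**Notations.** We write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $\|\cdot\|_n$ for its empirical version. Products of sequences are coordinatewise. Limits are taken as $n\to\infty$, and $a\sim b$ means $a/b\to1$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the target.

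## 2. Problem Setup

### 2.1 Two-Layer Neural Network

The features $S=(x_1,\dots,x_n)$ are i.i.d. from a fixed distribution $P$ with full support on $\mathbb S^{d-1}$. The responses are $y_i=f^*(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians, independent of $S$, and $\sigma>0$ is fixed and known. Put $\varepsilon^2=\sigma^2/n$. The network is

$$f(W,x)=m^{-1/2}\sum_{r=1}^m a_r(w_r^\top x)_+ .$$

Its neurons are initialized in $m/2$ independent pairs. The members of a pair share a weight drawn from $N(0,I_d)$ and have opposite signs $a_r=\pm1$. Only $W$ is trained.

### 2.2 Kernel and Target Function

The NTK is $K(x,x')=x^\top x'(\pi-\arccos x^\top x')/(2\pi)$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $(\lambda_j,e_j)$ be its positive eigenpairs in $L^2(P)$, in nonincreasing order. We assume

$$\lambda_j\asymp j^{-\beta},\qquad \beta>1.$$

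This holds with $\beta=d/(d-1)$ when $P$ has a bounded density (Yang and Li, 2026, Appendix D). We assume nothing about the eigenfunctions. Except in Lemma 6.1, $K$ may be any continuous positive semidefinite kernel with this decay and $K(x,x)\le1$.

A *source function of order $s>1$* is a function

$$\varphi(\lambda)=\lambda^{s/2}\omega(\log\lambda),$$

where $\omega:\mathbb R\to[1/L,L]$ is $L$-Lipschitz. We allow $\omega$, but not $s$ or $L$, to depend on $n$. With $\varphi_j=\varphi(\lambda_j)$, the target class is

$$\mathcal F_\varphi=\Big\{\sum_j\theta_je_j:\ \sum_j\theta_j^2/\varphi_j^2\le1\Big\}.$$

The choice $\omega\equiv\mu_0$ gives the ball $[\mathcal H]^s(\mu_0)$ studied by Yang and Li, who write $s'$ and $2\alpha$ for our $s$ and $\beta$. Other choices give unit balls of equivalent norms on the same interpolation space.

**The task.** Let $\delta=\delta_n\le1/2$, and assume throughout that $\tau:=\log(1/\delta)=o(n)$. Define

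$$\mathfrak q_\delta(\hat f,\varphi)=\inf\Big\{r:\sup_{f^*\in\mathcal F_\varphi}\Pr\big[\|\hat f-f^*\|_P^2>r\big]\le\delta\Big\},\qquad \mathfrak M_\delta(\varphi)=\inf_{\hat f}\mathfrak q_\delta(\hat f,\varphi).$$

The last infimum covers all estimators, including randomized ones that know $P$, $\varphi$ and $\delta$. We call $\hat f$ *asymptotically minimax for $(\varphi,\delta)$* if $\mathfrak q_\delta(\hat f,\varphi)\sim\mathfrak M_\delta(\varphi)$.

## 3. Summary of Main Results

Our results involve two explicit functions $\mathcal Q_1(\tau)\le\mathcal Q_{1/2}(\tau)$, both of order $(J+\tau)/n$. They agree up to a critical value $\tau_c\asymp J$ and separate after it.

| Work | Method | Risk guarantee |
|---|---|---|
| Blanchard and Mücke (2018); Li et al. (2024) | Spectral methods; GD | $O(\tau^2J/n)$ |
| Yang and Li (2026) | PGD, known $P$, $s\ge3$ | $O(J/n)$ with probability $1-O(1/n)$ |
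| **Theorem 5.2** | PGD, unknown $P$, $s>1$ | $\sim\mathcal Q_1(\tau)$, optimal among all estimators |
| **Theorem 5.3** | Vanilla GD | $O((J+\tau)/n)$, but not $\sim\mathcal Q_1(\tau)$ if $\tau=O(J)$ |
| **Theorem 5.4** | PGD, unknown $P$ and $\varphi$ | $(1+o(1))\mathcal Q_{1/2}(\tau)$, optimal among adaptive estimators if $\tau=O(J)$ |

DeVore et al. (2006) studied the tradeoff between accuracy and confidence up to constants. Ma et al. (2024) develop lower bounds for minimax quantiles at the same precision. Exponential confidence for GD with $s=1$ is due to Raskutti et al. (2014). Additive confidence terms for ridge regression appear in Steinwart et al. (2009).

Exact results have concerned the typical or expected risk. They include Pinsker (1980), its extensions to random design and general losses (Efromovich, 1996; Tsybakov, 1997), and the learning curves of Velikanov et al. (2024). In that regime adaptation is free (Efroimovich and Pinsker, 1984; Cavalier and Tsybakov, 2001). Exact large-deviation exponents are known in other problems where the accuracy is held fixed (Korostelev, 1996; Puhalskii and Spokoiny, 1998).

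At the scale $\tau\asymp J$, bias, variance and confidence all contribute to the leading term. To our knowledge, the curve $\mathcal Q_1$ and the transition at $\tau_c$ are new even for Sobolev ellipsoids in Gaussian white noise.

## 4. Training by Gradient Descent and Preconditioned Gradient Descent

Let $f_t=f(W(t),\cdot)$. Let $z_t(x)\in\mathbb R^{md}$ have blocks $m^{-1/2}a_r1\{w_r(t)^\top x\ge0\}x$, and let $\mathbf Z_t$ have columns $z_t(x_i)$. The update is

$$\operatorname{vec}W(t+1)=\operatorname{vec}W(t)-\tfrac1n\mathbf M\mathbf Z_t\big(f_t(S)-\mathbf y\big).\tag{4.1}$$

Vanilla GD is the case $\mathbf M=I$.

Let $(\hat\lambda_j,\mathbf u_j)$ be the ordered eigenpairs of $\mathbf K_n=(K(x_i,x_l)/n)_{i,l}$, and put $\hat y_j=\mathbf u_j^\top\mathbf y/\sqrt n$. Set

$$\bar\tau=\max\{\tau,n^{1/(\beta+1)}\},\qquad\lambda_*=\frac{\bar\tau}n\log\frac n{\bar\tau},\qquad\mathcal J=\{j:\hat\lambda_j\ge\lambda_*\}.$$

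**Algorithm 1.** Fix any number of steps $T\ge1$.

1. Put $g_j=0$ for $j\notin\mathcal J$. For $j\in\mathcal J$, choose $g_j\in[0,1]$ by Rule M or Rule A below.
2. Put $\Psi=\sum_{j\in\mathcal J}\hat\lambda_j^{-2}\big(1-(1-g_j)^{1/T}\big)\mathbf u_j\mathbf u_j^\top$ and $\mathbf M=\frac1n\mathbf Z_0\Psi\mathbf Z_0^\top$.
3. Run (4.1) for $T$ steps and return $f_T$.

**Rule M (minimax).** Replace $\varphi_j$ by $\varphi(\hat\lambda_j)$ in (5.1) below, and restrict $j$ to $\mathcal J$. Choose $\eta\in(0,1)$ and $g$ to minimize $F_{\tau+1}$ within a factor $1+1/n$. By (5.2), this is a search over two scalars.

**Rule A (adaptive).** Split $\mathcal J$ into bands on which $\lfloor\log n\cdot\log\hat\lambda_j\rfloor$ is constant. On a band $B$, use the James–Stein weight

$$g_j=\Big(1-\frac{(|B|-1)\varepsilon^2}{\sum_{l\in B}\hat y_l^2}\Big)_+ .$$

The form of $\mathbf M$ follows Yang and Li, with the training features in place of their auxiliary sample. Blockwise Stein shrinkage is classical. Neither rule uses $P$, apart from the exponent $\beta$. Rule A does not use $\varphi$, and it does not depend on $\delta$ when $\tau\le n^{1/(\beta+1)}$. This range contains every $\tau=O(J)$ for large $n$.

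## 5. Main Results

### 5.1 Kernel Complexity at a Given Confidence

For $\eta\in(0,1)$ and a filter $g\in[0,1]^{\mathbb N}$, define

$$F_\tau(\eta,g)=\sup_j\frac{\varphi_j^2(1-g_j)^2}{1-\eta g_j^2}+\frac{\varepsilon^2}{\eta}\Big(2\tau-\sum_j\log(1-\eta g_j^2)\Big).\tag{5.1}$$

For $a\in\{1,1/2\}$, let

$$\mathcal Q_a(\tau)=\inf_{0<\eta<a}\ \inf_g\ F_\tau(\eta,g).$$

The ratio $(1-g)^2/(1-\eta g^2)$ decreases from 1 to 0 on $[0,1]$. So if the supremum in (5.1) is to be at most $\kappa^2$, the best filter is

$$g_j=g_\eta(\kappa/\varphi_j),\qquad g_\eta(u)=\frac{\big(1-u\sqrt{1-\eta+\eta u^2}\big)_+}{1+\eta u^2}.\tag{5.2}$$

For $u\le1$, this is the root in $[0,1]$ of $(1-g)^2=u^2(1-\eta g^2)$. At $\eta=0$ it is Pinsker's filter $(1-u)_+$. As $\eta\to1$ it tends to $(1-u^2)_+/(1+u^2)$.

**Proposition 5.1.** For each $\eta\in[0,1)$ there is a unique $\kappa=\kappa(\eta)>0$ for which the filter (5.2) satisfies

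$$\kappa^2=\varepsilon^2\sum_j\frac{g_j(1-g_j)}{1-\eta g_j}.\tag{5.3}$$

For this filter, define

$$D(\eta)=\varepsilon^2\sum_j\frac{g_j}{1-\eta g_j},\qquad X(\eta)=\sum_jI_\eta(g_j),\qquad I_\eta(g)=\frac12\Big[\frac{\eta g^2}{1-\eta g}+\log(1-\eta g^2)\Big],$$

and put $\tau_c=X(1/2)$.

(a) We have $\mathcal Q_1(X(\eta))=D(\eta)$, and $\kappa(\eta)^2\asymp J/n$ uniformly in $\eta$. For every constant $c$, there is $\bar\eta<1$ such that $X([0,\bar\eta])\supseteq[0,cJ]$ for large $n$.

(b) We have $\mathcal Q_a(\tau)\asymp(J+\tau)/n$ and $\mathcal Q_a(\tau+o(J))\sim\mathcal Q_a(\tau)$. If $\tau/J\to\infty$, then $\mathcal Q_a(\tau)\sim2\varepsilon^2\tau/a$.

(c) We have $\tau_c\asymp J$ and

$$\mathcal Q_{1/2}(\tau)=\begin{cases}\mathcal Q_1(\tau),&\tau\le\tau_c,\\ \mathcal Q_1(\tau_c)+4\varepsilon^2(\tau-\tau_c),&\tau\ge\tau_c.\end{cases}$$

If $\liminf\tau/\tau_c>1$, then $\liminf\mathcal Q_{1/2}(\tau)/\mathcal Q_1(\tau)>1$.

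### 5.2 The Exact Minimax Quantile

In all statements about networks we take $m\ge n^{19}T^8$. We have not optimized this width.

**Theorem 5.2.** For every source function $\varphi$,

$$\mathfrak M_\delta(\varphi)\sim\mathcal Q_1\big(\log(1/\delta)\big).$$

The network trained by Algorithm 1 with Rule M is asymptotically minimax for $(\varphi,\delta)$.

For $q\ge1$, let $h_t^{(q)}$ be the $t$-th iterate of unit-step kernel GD, started at zero, for the kernel $K^{(q)}(x,x')=\sum_j\lambda_j^qe_j(x)e_j(x')$. The case $q=1$ is vanilla GD at infinite width. The case $q=s\ge3$ is the reference dynamics of Yang and Li's PGD.

**Theorem 5.3.**

(a) The network trained by vanilla GD for $T=\lceil(n/(J+\tau))^{1/s}\rceil$ steps satisfies

$$\mathfrak q_\delta(f_T,\varphi)\lesssim n^{-\frac{s\beta}{s\beta+1}}+\frac{\log(1/\delta)}n .$$

(b) For every $q\ge1$ and $c_0>0$ there is $c>0$ with the following property. If $\tau\le c_0J$ and $t=t_n$ is any deterministic stopping time, then $\mathfrak q_\delta(h_t^{(q)},\varphi)\ge(1+c)\mathcal Q_1(\tau)$ for large $n$.

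### 5.3 Significance of Theorems 5.2 and 5.3

The slope of $\mathcal Q_1$ is at least $2\varepsilon^2$, so Theorem 5.2 can be inverted. For every fixed $\eta\in(0,1)$,

$$\inf_{\hat f}\sup_{f^*\in\mathcal F_\varphi}\Pr\big[\|\hat f-f^*\|_P^2>D(\eta)\big]=\exp\big(-(1+o(1))X(\eta)\big).$$

The endpoint $D(0)$ is Pinsker's risk.

Theorem 5.3(a) shows that the factor $\log^2(1/\delta)$ comes from earlier analyses and is not a property of GD. Preconditioning nevertheless has a provable benefit. By part (b), the worst-case failure probability of GD at the risk level $D(\eta)$ exceeds the optimum by a factor $\exp(\Omega(J))$. The same is true for every fixed power of the kernel.

### 5.4 Adaptivity to the Interpolation Space

**Theorem 5.4.**

(a) The network trained by Algorithm 1 with Rule A satisfies

$$\mathfrak q_\delta(f_T,\varphi)\le(1+o(1))\mathcal Q_{1/2}(\tau)$$

for every source function of every order $s>1$. In particular, it is asymptotically minimax whenever $\tau\le\tau_c$.

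(b) Let $\tau_c\le\tau=O(J)$ and $\epsilon>0$. There is a source function $\varphi'$, of the same order as $\varphi$, such that every estimator that is asymptotically minimax for $(\varphi',1/2)$ satisfies

$$\mathfrak q_\delta(\hat f,\varphi)\ge(1-\epsilon)\mathcal Q_{1/2}(\tau)$$

for large $n$. If $s\ge2$, the statement also holds with $(\varphi',\delta)$ in place of $(\varphi',1/2)$.

(c) Let $\varphi=\mu_0\lambda^{s/2}$ and $\varphi'=\mu_1\lambda^{s/2}$. For every $\mu_1$ and all small enough $\mu_0$, there is a sequence $\tau\asymp J$ for which no estimator is asymptotically minimax for both $(\varphi',1/2)$ and $(\varphi,e^{-\tau})$.

Thus one estimator is asymptotically minimax for all pairs $(\varphi,\delta)$ below the critical level. No pair with $(1+c)\tau_c\le\tau=O(J)$ can be added to this collection, and $\mathcal Q_{1/2}/\mathcal Q_1$ is the exact price there. The price tends to 2 as $\tau/J$ grows. Part (c) shows that an unknown radius alone already prevents exact adaptation at high confidence.

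## 6. Roadmap of Proofs

### 6.1 Basic Definitions

Put $\rho=(J+\tau)/n$ and $\|f\|_*^2=\|f\|_n^2+\lambda_*\|f\|_{\mathcal H}^2$. For $\hat\lambda_j>0$, let

$$\hat e_j=\frac1{\sqrt n\,\hat\lambda_j}\sum_iu_{ji}K(\cdot,x_i),\qquad h_g=\sum_jg_j\hat y_j\hat e_j .$$

The $\hat e_j$ are orthonormal for $\|\cdot\|_n$. They are orthogonal in $\mathcal H$, with $\|\hat e_j\|_{\mathcal H}^2=1/\hat\lambda_j$.

Given $S$, we have $\hat y\sim N(\theta,\varepsilon^2I)$, where $\theta_j=\mathbf u_j^\top f^*(S)/\sqrt n$. Also $\|h_g-f^*\|_n^2=\|g\hat y-\theta\|^2$. If $g$ does not depend on the responses, a Gaussian integral gives

$$\frac{2\varepsilon^2}\eta\log\mathbb E\exp\Big(\frac{\eta\|g\hat y-\theta\|^2}{2\varepsilon^2}\Big)=\sum_j\frac{(1-g_j)^2\theta_j^2}{1-\eta g_j^2}-\frac{\varepsilon^2}\eta\sum_j\log(1-\eta g_j^2).\tag{6.1}$$

### 6.2 Key Technical Results and the Upper Bounds

The following three lemmas are proved in Appendix B. The first replaces the network by a spectral estimator.

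**Lemma 6.1.** For large $n$, with probability at least $1-2e^{-n}$, Algorithm 1 satisfies $\|f_T-h_g\|_\infty\le1/n$. The same holds for vanilla GD with $g_j=1-(1-\hat\lambda_j)^T$.

The second moves the target class to the empirical eigenbasis without changing its radius.

**Lemma 6.2.** There is an event $\mathcal E$, determined by $S$ and of probability at least $1-\delta/n$, on which the following hold uniformly.

1. Every $f\in\mathcal H$ satisfies $\big|\|f\|_P^2-\|f\|_n^2\big|\le o(1)\|f\|_*^2$.
2. We have $\hat\lambda_j\sim\lambda_j$ for $j\in\mathcal J$.
3. For each $f^*\in\mathcal F_\varphi$ there is $f^\circ=\sum_{j\in\mathcal J}\theta_j^\circ\hat e_j$ such that $\sum_j(\theta^\circ_j/\varphi(\hat\lambda_j))^2\le1+o(1)$ and $\|f^*-f^\circ\|_*^2=o(\rho)$.

The third is a dimension-free oracle inequality for exponential moments. It is where the value $\eta=1/2$ enters.

**Lemma 6.3.** Let $Y\sim N(\vartheta,I_k)$ with $k\ge1$, and let $\hat\vartheta=(1-(k-1)/\|Y\|^2)_+Y$. For $0<\eta<1/2$,

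$$\mathbb E\exp\Big(\frac\eta2\|\hat\vartheta-\vartheta\|^2\Big)\le\frac2{1-2\eta}\,\mathbb E\exp\Big(\frac\eta2\min_{g\in\mathbb R}\|gY-\vartheta\|^2\Big).$$

**Proof of the upper bound in Theorem 5.2 and of Theorem 5.4(a).** Condition on $S\in\mathcal E$, and make the following choices.

- For Rule M, let $a=1$, $\tau_1=\tau+1$ and $\bar\varphi_j=\varphi(\hat\lambda_j)$.
- For Rule A, let $a=1/2$ and $\tau_1=\tau+\log^4n$. Let $\bar\varphi_j$ be the maximum of $\varphi(\hat\lambda_l)$ over the band containing $j$.

Let $\bar F$ be (5.1) with $\bar\varphi_j$ in place of $\varphi_j$ and with $j\in\mathcal J$. Lemma 6.2(2) gives $\bar\varphi_j\sim\varphi_j$ uniformly. By Proposition 5.1(b), a near minimizer $(\eta,g)$ with $\eta<a$ satisfies $\bar F_{\tau_1}(\eta,g)\le(1+o(1))\mathcal Q_a(\tau)$.

The weights $(1-g_j)^2/(1-\eta g_j^2)$ are at most 1. Lemma 6.2(3) and Minkowski's inequality therefore give

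$$\frac{2\varepsilon^2\tau_1}\eta+\text{right side of (6.1)}\le(1+o(1))\mathcal Q_a(\tau).\tag{6.2}$$

For Rule M, Markov's inequality now gives $\|h_g-f^*\|_n^2\le(1+o(1))\mathcal Q_1(\tau)$ with probability at least $1-\delta/e$.

For Rule A, take $g$ of the form (5.2), so that it is constant on bands. Multiply $\eta$ by $1-2/n$. This preserves (6.2) and ensures $2/(1-2\eta)\le n$. There are $O(\log^2n)$ bands, and they are independent. By Lemma 6.3, the exponential moment for Rule A is at most $\exp(O(\log^3n))$ times that for $g$. The choice of $\tau_1$ absorbs this factor, so Markov's inequality gives the same conclusion with $\mathcal Q_{1/2}$.

In both cases the spectral estimator $h$ lies in the span of $\{\hat e_j:j\in\mathcal J\}$, where $\|\cdot\|_*^2\le2\|\cdot\|_n^2$. Lemma 6.2 then gives

$$\|h-f^*\|_P^2\le(1+o(1))\|h-f^*\|_n^2+o(\rho).$$

Finally apply Lemma 6.1. The total failure probability is at most $\delta/e+\delta/n+2e^{-n}\le\delta$. ∎

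### 6.3 A Change of Measure and the Lower Bounds

**Generating the data.** Let $p\asymp J$ when $\tau=O(J)$, and let $p=1$ when $\tau/J\to\infty$. In both cases $\lambda_p\ge\lambda_*$ for large $n$. By Lemma 6.2(1), the matrix $\Phi=(e_j(x_i))_{i\le n,\,j\le p}$ satisfies $\Phi^\top\Phi/n=I+o(1)$ on $\mathcal E$.

Choose $\varepsilon_0=(1-\epsilon_n)\varepsilon$, where $\epsilon_n\to0$ so slowly that $\epsilon_n\sqrt J\to\infty$ and $\varepsilon_0^2\Phi\Phi^\top\preceq\sigma^2I$ on $\mathcal E$. Given a law $\mathbb Q$ for $(\vartheta,Y)\in\mathbb R^p\times\mathbb R^p$, draw $S$ independently, conditioned on $\mathcal E$. Then set

$$f^*=\varepsilon_0\sum_{j\le p}\vartheta_je_j,\qquad\mathbf y=\varepsilon_0\Phi Y+\xi',\qquad\xi'\sim N(0,\sigma^2I-\varepsilon_0^2\Phi\Phi^\top),$$

with $\xi'$ independent of $(\vartheta,Y)$. The law of the data depends on $\mathbb Q$ only through the law of $Y$.

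Let $\mathbb P$ have the same law of $\vartheta$, but with $Y\mid\vartheta\sim N(\vartheta,I)$. Under $\mathbb P$ the responses follow the regression model with target $f^*$.

**Two kinds of coordinates.** Under $\mathbb Q$ the coordinates will be independent. Each has a parameter $g\in[0,1)$ and satisfies $Y\sim N(0,1/(1-g))$.

An *$\eta$-coordinate* has $\vartheta=gY+Z$, where $Z\sim N(0,g/(1-\eta g))$ is independent of $Y$. Then

$$\mathbb E\vartheta^2=v_\eta(g):=\frac{g^2}{1-g}+\frac g{1-\eta g},\qquad\frac{(1-g)^2}{1-\eta g^2}\,v_\eta(g)=\frac{g(1-g)}{1-\eta g}\le1.\tag{6.3}$$

Gaussian conditioning shows that, given $\vartheta$, the variable $Y$ has mean $(1-\eta g)\vartheta/(1-\eta g^2)$ and variance $1/(1-\eta g^2)$. The coordinate therefore contributes

$$\frac\eta2Z^2-\frac\eta2\frac{(1-g)^2}{1-\eta g^2}\vartheta^2+\frac12\log(1-\eta g^2)$$

to $\log(d\mathbb Q/d\mathbb P)$. The mean of this expression under $\mathbb Q$ is $I_\eta(g)$.

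A *null coordinate* has $\vartheta=0$. It contributes $\frac g2Y^2+\frac12\log(1-g)$, with mean

$$I_\emptyset(g)=\frac12\Big[\frac g{1-g}+\log(1-g)\Big],\qquad\frac{g^2}4\le I_\emptyset(g)\le\frac{g^2}{4(1-g)^2}.\tag{6.4}$$

For $\tau=O(J)$, call such a product law *admissible for $(\varphi,\delta)$* if three conditions hold:

- The values of $\eta$ in the $\eta$-coordinates, and of $g$ in the null coordinates, stay bounded away from 1.
- The divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ equals $(\tau-J^{2/3})_+$.
- We have $\mathbb Q(f^*\in\mathcal F_\varphi)\to1$.

**Lemma 6.4.** If $\mathbb Q$ is admissible, then every estimator satisfies

$$\mathbb Q\big(\|\hat f-f^*\|_P^2>\mathfrak q_\delta(\hat f,\varphi)\big)\le\delta+o(1).$$

**Proof.** Let $A$ be the intersection of this event with $\{f^*\in\mathcal F_\varphi\}$. Then $\mathbb P(A)\le\delta/\Pr(\mathcal E)$. If the divergence is zero, then $\mathbb Q=\mathbb P$ and we are done. Otherwise, $\log(d\mathbb Q/d\mathbb P)$ is a sum of $O(J)$ independent terms of bounded variance. By Chebyshev's inequality, it is at most $\tau-J^{2/3}/2$ with $\mathbb Q$-probability tending to 1. Hence

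$$\mathbb Q(A)\le o(1)+e^{\tau-J^{2/3}/2}\,\mathbb P(A)=o(1).\qquad∎$$

**Proof of the lower bound in Theorem 5.2.** By passing to subsequences, we may assume that $\tau=O(J)$ or that $\tau/J\to\infty$.

Suppose $\tau=O(J)$. By Proposition 5.1(a), choose $\eta\le\bar\eta<1$ with $X(\eta)=(\tau-J^{2/3})_+$. Let $g$ be the corresponding filter, and take $p\asymp J$ with $g_j=0$ for $j>p$. Let $\mathbb Q_\eta$ consist of $\eta$-coordinates with parameters $g_j$.

By (5.3) and (6.3), the sum $\varepsilon^2\sum_j\vartheta_j^2/\varphi_j^2$ has mean 1, and each term has mean at most $\varepsilon^2/\kappa^2=O(1/J)$. Its variance is thus $O(1/J)$. Since $\epsilon_n\sqrt J\to\infty$, the law $\mathbb Q_\eta$ is admissible.

Put $\bar f=\varepsilon_0\sum_jg_jY_je_j$. The difference $f^*-\bar f=\varepsilon_0\sum_jZ_je_j$ is independent of $\hat f-\bar f$. Its squared norm is $D(\eta)+o_{\mathbb Q}(J/n)$. Its inner product with $\hat f-\bar f$ is $O_{\mathbb Q}(\varepsilon)\|\hat f-\bar f\|_P$. Expanding the square gives

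$$\|\hat f-f^*\|_P^2\ge D(\eta)+\tfrac12\|\hat f-\bar f\|_P^2-o_{\mathbb Q}(J/n).\tag{6.5}$$

Lemma 6.4 yields $\mathfrak q_\delta(\hat f,\varphi)\ge D(\eta)-o(J/n)$. By Proposition 5.1, the right side is $\sim\mathcal Q_1(\tau)$.

Now suppose $\tau/J\to\infty$, and fix $\epsilon\in(0,1)$. Take $\vartheta=\pm\sqrt{2(1-\epsilon)\tau}$ with equal probabilities. Both targets belong to $\mathcal F_\varphi$ because $\tau=o(n)$. The Bayes error for testing them is

$$\Pr\big[N(0,1)>|\vartheta|\big]=e^{-(1-\epsilon+o(1))\tau}>2\delta .$$

Thus $\mathfrak q_\delta(\hat f,\varphi)\ge\varepsilon_0^2\vartheta^2\sim(1-\epsilon)\mathcal Q_1(\tau)$. ∎

By (6.5), an asymptotically minimax estimator has to shrink $Y_j$ by the factor $g_j$ when $Y_j$ has variance $1/(1-g_j)$. It cannot tell whether that variance comes from signal or from an unlikely noise sample. The next lemma makes this precise.

**Lemma 6.5.** Let $\hat f$ be asymptotically minimax for $(\varphi',\delta')$, where $\log(1/\delta')=O(J)$. Let $\mathbb Q'$ be a law constructed as above for $(\varphi',\delta')$, with filter $g'$. Suppose that $\delta\to0$, and that $\mathbb Q$ is admissible for $(\varphi,\delta)$ and has the same parameters $g_j'$. Then

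$$\mathfrak q_\delta(\hat f,\varphi)\ge\varepsilon^2\,\mathbb E_{\mathbb Q}\|g'Y-\vartheta\|^2-o(J/n).$$

**Proof.** Put $\bar f=\varepsilon_0\sum_jg_j'Y_je_j$. By Theorem 5.2, Lemma 6.4 and (6.5), we have $\|\hat f-\bar f\|_P^2=o(J/n)$ with $\mathbb Q'$-probability at least $1/2-o(1)$. This event has the same probability under $\mathbb Q$, because $Y$ has the same law.

Under $\mathbb Q$, the quantity $\|\bar f-f^*\|_P^2=\varepsilon_0^2\|g'Y-\vartheta\|^2$ has mean $O(J/n)$ and standard deviation $O(\sqrt J/n)$. Apply the triangle inequality, and then Lemma 6.4 for $(\varphi,\delta)$. ∎

**Proof of Theorem 5.4(b).** Fix a small $\zeta>0$. If $\tau<\tau_c+\zeta J$, then $\mathcal Q_1(\tau)\ge\mathcal Q_{1/2}(\tau)-4\zeta\varepsilon^2J$, and Theorem 5.2 suffices. Assume therefore that $\tau\ge\tau_c+\zeta J$.

*The law $\mathbb Q$.* Let $\kappa=\kappa(1/2)$, $u_j=\kappa/\varphi_j$ and $g_j=g_{1/2}(u_j)$. For $U\ge1$, add a long, low plateau to this filter:

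$$g'(u)=\max\big\{g_{1/2}(u),\ \min(\zeta,1-u/U)\big\},\qquad g_j'=g'(u_j).$$

If $g_j\ge\zeta$, make $j$ a $\frac12$-coordinate with parameter $g_j'=g_j$. Otherwise make it a null coordinate with parameter $g_j'\le\zeta$. Compared with $\mathbb Q_{1/2}$, this only sets some $\vartheta_j$ to zero, so $\mathbb Q(f^*\in\mathcal F_\varphi)\to1$.

The $\frac12$-coordinates contribute at most $\tau_c$ to the divergence. The null coordinates contribute an amount $X_U$ that is continuous in $U$. Since $u_j\asymp(j/J)^{s\beta/2}$, (6.4) gives $X_1=O(\zeta^2J)$, and $X_U\gtrsim\zeta^2JU^{2/(s\beta)}$ for large $U$. So some $U=O(1)$ makes the total divergence equal to $\tau-J^{2/3}$. Take $p\asymp J$ large enough to cover the support of $g'$. Then $\mathbb Q$ is admissible, and $X_U\ge\tau-\tau_c-J^{2/3}$.

By (6.4), each null coordinate satisfies $\mathbb E(g_j'Y_j)^2\ge4(1-\zeta)I_\emptyset(g_j')$. The $O(J)$ indices with $0<g_j<\zeta$ contribute $O(\zeta J/n)$ to $D(1/2)$. Hence

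$$\varepsilon^2\mathbb E_{\mathbb Q}\|g'Y-\vartheta\|^2\ge D(1/2)-O(\zeta J/n)+4(1-\zeta)\varepsilon^2X_U\ge(1-O(\zeta))\mathcal Q_{1/2}(\tau).\tag{6.6}$$

*The second class.* Let $\delta'$ be $1/2$ or $\delta$. Choose $\eta'$, bounded away from 1, such that

$$\sum_jI_{\eta'}(g_j')=\big(\log(1/\delta')-J^{2/3}\big)_+ .$$

For $\delta'=1/2$ take $\eta'=0$. For $\delta'=\delta$ and $s\ge2$, consider the indices with $u_j\le1-\eta'$. There are $\gtrsim J(1-\eta')^{2/(s\beta)}$ of them. By (B.1) below, each has $g_j'\ge\eta'$, and so $I_{\eta'}(g_j')\gtrsim1/(1-\eta')$ for $\eta'$ near 1. Since $s\beta>2$, the sum exceeds $\tau$ for some fixed $\eta'<1$. Continuity gives the required value.

Define

$$b(u)=\begin{cases}(1-g'(u))\big/\sqrt{1-\eta'g'(u)^2},&u\le U,\\ u/U,&u\ge U,\end{cases}$$

$$\kappa'^2=\varepsilon^2\sum_j\frac{g_j'(1-g_j')}{1-\eta'g_j'},\qquad\varphi'(\lambda)=\frac{\kappa'}{b(\kappa/\varphi(\lambda))}.$$

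We have $\kappa'\asymp\kappa$. The ratio $b(u)/u$ is bounded above and below and is Lipschitz in $\log u$. Near zero this follows from $(1-g_{1/2}(u))/u=(1-g_{1/2}(u)^2/2)^{1/2}$, and elsewhere it follows from the formula for $b$. So $\varphi'$ is a source function of order $s$.

By construction, $g_j'=g_{\eta'}(\kappa'/\varphi_j')$, and (5.3) holds for $(\varphi',\eta',\kappa')$. Thus $g'$ is the filter required in Lemma 6.5. That lemma and (6.6) prove the claim once $\zeta$ is small enough. ∎

**Proof of Theorem 5.4(c).** Let $g'$ be the filter of Proposition 5.1 for $\varphi'$ at $\eta=0$. Fix a small $\gamma>0$. Use $0$-coordinates for $j\le\gamma J$ and null coordinates for $j>\gamma J$, all with parameters $g_j'$. Define

$$\tau=J^{2/3}+\sum_{j>\gamma J}I_\emptyset(g_j')\asymp J.$$

By (6.3), $\varepsilon^2\sum_j\vartheta_j^2/\varphi_j^2$ has mean $O(\gamma/\mu_0^2)$ and variance $O(1/J)$. The law is therefore admissible for $(\varphi,e^{-\tau})$ when $\gamma$ is small enough in terms of $\mu_0$.

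We have $g^2/(1-g)\ge2I_\emptyset(g)+g^2/2$. Lemma 6.5 thus shows that an estimator asymptotically minimax for $(\varphi',1/2)$ satisfies

$$\mathfrak q_{e^{-\tau}}(\hat f,\varphi)\ge2\varepsilon^2\tau+cJ/n$$

for large $n$, where $c>0$ does not depend on $\mu_0$.

On the other hand, use $g_j=(1-\kappa^2/\varphi_j^2)_+$ with $\kappa^2=\mu_0J/n$ in (5.1), and let $\eta\to1$. This gives

$$\mathcal Q_1(\tau)\le2\varepsilon^2\tau+\kappa^2+2\varepsilon^2\sum_j\log_+(\varphi_j/\kappa)\le2\varepsilon^2\tau+O\big(\mu_0+\mu_0^{1/(s\beta)}\big)J/n.$$

For small $\mu_0$ the two bounds differ by a positive multiple of $J/n$, while $\mathcal Q_1(\tau)=O(J/n)$. ∎

### 6.4 Difference from Existing Theory and Proof Strategy

The usual analysis of spectral algorithms bounds several random factors separately, each with its own $\log(1/\delta)$. Here the design enters only through Lemma 6.2, which shows that its deviations do not affect the leading term. The dependence on confidence is then read off from (6.1).

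The Gaussian prior goes back to Pinsker. Tilting the observation law is the standard converse for error exponents in information theory (Csiszár and Körner, 1981). Related saddle points appear in robust and risk-sensitive estimation (Levy and Nikoukhah, 2004; Merhav, 2011), and Lemma 6.5 is in the spirit of Brown and Low (1996).

The new step is to solve jointly for the prior and the tilt. Every resulting saddle point satisfies $g_j=1-1/\operatorname{Var}(Y_j)$, whatever the class and the confidence level. This is the James–Stein relation, and it explains why a single rule can serve many levels. Pure noise can imitate a weak signal on $k$ coordinates at an exponent of about $k\zeta^2/4$, causing a loss of about $\varepsilon^2k\zeta^2$. This produces the slope $4\varepsilon^2$. The minimax curve has slope $2\varepsilon^2/\eta$, and the two slopes agree at $\eta=1/2$.

## 7. Conclusion

We have determined the optimal tradeoff between risk and confidence in interpolation spaces of order $s>1$. PGD attains it, vanilla GD attains its order, and exact adaptation is possible up to $\tau_c$. The results are asymptotic and assume Gaussian noise of known variance. The threshold $\tau_c$ is exact for adaptation over all source functions. When only the exponent and radius are unknown, Theorem 5.4(c) shows that adaptation fails at some level of order $J$, but we have not located that threshold.

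## Appendix A. Mathematical Tools

**Theorem A.1** (Oliveira, 2010, Lemma 1). Let $v_1,\dots,v_n$ be i.i.d. vectors with $\|v_1\|^2\le R$ and $\|\mathbb Ev_1\otimes v_1\|\le1$. Then

$$\Pr\Big[\Big\|\frac1n\sum_iv_i\otimes v_i-\mathbb Ev_1\otimes v_1\Big\|>t\Big]\le(2n)^2\exp\Big(-\frac{nt^2}{16R+8Rt}\Big).$$

The bound is dimension free, so it extends to separable Hilbert spaces by projection.

**Theorem A.2** (Aleksandrov and Peller, 2010). Suppose $|h(t)-h(t')|\le R|t-t'|^{1/2}$ on $\mathbb R$. Then bounded self-adjoint operators satisfy $\|h(A)-h(B)\|\le cR\|A-B\|^{1/2}$, with an absolute constant $c$.

**Theorem A.3** (Vershynin, 2018, Section 8.3, with the bounded differences inequality). For $k$ i.i.d. points and a class of sets of VC dimension $v$, with probability at least $1-e^{-t}$ all empirical frequencies are within $c\sqrt{(v+t)/k}$ of their probabilities.

## Appendix B. Detailed Proofs

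### B.1 Proof of Proposition 5.1

For $u\le1$ and $\nu=1/(1-\eta g^2)$, the definitions give

$$1-u\le g_\eta(u)\le1-u^2,\qquad2I_\eta(g)\ge\nu-1-\log\nu\ge\nu/2-1.\tag{B.1}$$

By (6.3), equation (5.3) is equivalent to $\varepsilon^2\sum_jv_\eta(g_j)/\varphi_j^2=1$. The left side decreases continuously from $\infty$ to 0 as $\kappa$ grows, and it decreases strictly while positive. So $\kappa(\eta)$ exists, is unique and is continuous in $\eta$.

(a) Put $k=\kappa^{-2/(s\beta)}$, so that $u_j=\kappa/\varphi_j\asymp(j/k)^{s\beta/2}$. The sum in (5.3) has $O(k)$ nonzero terms, each at most 1, which gives $k\gtrsim J$. By (B.1), the terms with $ck\le j\le2ck$ are bounded below when $c$ is a small constant. Hence $\kappa^2\asymp\varepsilon^2k$ and $k\asymp J$.

Substituting the filter (5.2) into (5.1) gives $F_{X(\eta)}(\eta,g)=D(\eta)$, understood as a limit when $\eta=0$. For any other pair $(\eta',g')$, we have

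$$D(\eta)=\varepsilon^2\mathbb E_{\mathbb Q_\eta}\|gY-\vartheta\|^2\le\varepsilon^2\mathbb E_{\mathbb Q_\eta}\|g'Y-\vartheta\|^2\le F_{X(\eta)}(\eta',g').$$

The first inequality holds because $gY$ is the conditional mean of $\vartheta$ given $Y$. For the second, apply $\mathbb E_{\mathbb Q}H\le\mathrm{KL}+\log\mathbb E_{\mathbb P}e^H$ conditionally on $\vartheta$, with $H=\frac{\eta'}2\|g'Y-\vartheta\|^2$. Then use (6.1) and $\varepsilon^2\mathbb E\sum_j\vartheta_j^2/\varphi_j^2=1$. This proves $\mathcal Q_1(X(\eta))=D(\eta)$.

Next suppose $u_j^2\le1-\eta$, and let $\nu_j=1/(1-\eta g_j^2)$. Since $1-g_j=u_j\nu_j^{-1/2}$,

$$\nu_j^{-1}\le1-\eta+2(1-g_j)\le1-\eta+2\sqrt{(1-\eta)/\nu_j}.$$

Thus $\nu_j\ge1/(6(1-\eta))$. There are $\gtrsim J(1-\eta)^{1/(s\beta)}$ such indices. For fixed $\eta$ near 1 and large $n$, (B.1) gives $X(\eta)\gtrsim J(1-\eta)^{1/(s\beta)-1}$. Since $s\beta>1$, $X(0)=0$ and $X$ is continuous, part (a) follows.

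(b) The lower bound below follows from $F_0\ge D(0)$, and the upper bound follows by using Pinsker's filter in (5.1):

$$D(0)+\frac{2\varepsilon^2\tau}a\le\mathcal Q_a(\tau)\le\frac{D(0)}{1-\eta}+\frac{2\varepsilon^2\tau}\eta\qquad(0<\eta<a).$$

Since $D(0)\asymp J/n$, this gives the first and last claims. The function $\mathcal Q_a$ is concave and increasing, so for $h\ge0$,

$$0\le\mathcal Q_a(\tau+h)-\mathcal Q_a(\tau)\le\mathcal Q_a(h)-D(0).$$

For $h=o(J)$, the choice $\eta=\sqrt{h/J}$ shows that the right side is $o(J/n)$.

(c) The sum $X(1/2)$ has $O(J)$ bounded nonzero terms, and those with $u_j\le1/2$ are bounded below. Hence $\tau_c\asymp J$. Each $\tau\le\tau_c$ equals $X(\eta)$ for some $\eta\le1/2$, so $\mathcal Q_{1/2}(\tau)=\mathcal Q_1(\tau)$ by (a). For $\tau\ge\tau_c$ and $\eta\le1/2$,

$$F_\tau=F_{\tau_c}+2\varepsilon^2(\tau-\tau_c)/\eta\ge D(1/2)+4\varepsilon^2(\tau-\tau_c),$$

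with equality at $\eta=1/2$ and its filter.

Finally, fix $\kappa=\kappa(1/2)$ and regard $F_{\tau_c}$, with the filter (5.2), as a function of $\eta$. It is minimized at $1/2$, and its second derivative on $[1/4,3/4]$ is $O(J/n)$. Taking $\eta=1/2+h$ gives

$$\mathcal Q_1(\tau)\le D(1/2)+O(h^2J/n)+\frac{4\varepsilon^2(\tau-\tau_c)}{1+2h}.$$

A small constant $h$ proves the last claim. ∎

### B.2 Proof of Lemma 6.1

Put $A=n^2$, $R=L+3\sigma+1$ and $\iota=ATR/\sqrt m$. With probability at least $1-e^{-n}$, we have $\|\mathbf y\|_n\le R-1$. Apply Theorem A.3 to intersections of two half-spaces. With probability at least $1-e^{-n}$, for all $x$ and $x'$,

$$|z_0(x)^\top z_0(x')-K(x,x')|\le\iota,\qquad\#\{r:|w_r(0)^\top x|\le\iota\}\le2\iota m.$$

The rest of the proof is deterministic, so $\Psi$ may depend on $\mathbf y$.

Let $\mathbf k(x)=(K(x,x_i))_i$ and $\hat K(x,x')=\mathbf k(x)^\top\Psi\mathbf k(x')/n$. For GD, let $\hat K=K$. Since $\|\Psi\|\le\lambda_*^{-2}\le A$, we have $|\hat K|\le A$, and each block of $\mathbf Mz_t(x)$ has norm at most $A/\sqrt m$. The normalized Gram matrix of $\hat K$ has spectrum in $[0,1]$. Let $h_t$ be kernel GD for $\hat K$. Then $h_T=h_g$ and $\|h_t-\mathbf y\|_n\le R-1$.

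Let $t\le T$, and suppose $\|f_l-\mathbf y\|_n\le R$ for all $l<t$. Up to time $t$, each neuron has then moved by at most $\iota$. So at most $2\iota m$ activations have changed at any point. With $\ell_l=z_0^\top\operatorname{vec}(W(l)-W(0))$, it follows for $l\le t$ that

$$\|f_l-\ell_l\|_\infty\le2\iota ATR,\qquad|z_0(x)^\top\mathbf Mz_l(x')-\hat K(x,x')|\le4\iota A.$$

Thus $\ell_l$ follows the recursion for $h_l$ with a uniform error of at most $b=6\iota A^2TR$ per step. The recursion is a contraction for $\|\cdot\|_n$, so $\|\ell_l-h_l\|_n\le lb$. Summing the increments gives $\|\ell_t-h_t\|_\infty\le AT^2b$. Therefore

$$\|f_t-h_t\|_\infty\le8\iota A^3T^3R=8R^2n^8T^4/\sqrt m\le1/n.$$

This also gives $\|f_t-\mathbf y\|_n\le R$, which completes the induction. ∎

### B.3 Proof of Lemma 6.2

Let $C$ and $C_n$ be the operators on $\mathcal H$ with quadratic forms $\|f\|_P^2$ and $\|f\|_n^2$. Put

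$$\Delta(\lambda)=\|(C+\lambda)^{-1/2}(C_n-C)(C+\lambda)^{-1/2}\|,\qquad\lambda'=\frac{\rho^{1/s}}{\log^2(1/\rho)},\qquad\lambda''=\frac{\rho^{1/s}}{\log(1/\rho)}.$$

Either $\lambda_*\asymp\rho\log(1/\rho)$ or $\lambda_*\le n^{-\beta/(\beta+1)}\log n$. Since $s>1$, in both cases $\lambda_*\le\lambda'$ for large $n$.

Apply Theorem A.1 to $v_i=(C+\lambda)^{-1/2}K(\cdot,x_i)$, with $R=1/\lambda$, at $\lambda=\lambda_*$ and at $\lambda=\lambda'$. This gives an event $\mathcal E$ of probability at least $1-\delta/n$ on which

$$\Delta(\lambda_*)^2\lesssim\frac{\tau+\log n}{n\lambda_*}\to0,\qquad\Delta(\lambda')^2\lesssim\frac\rho{\lambda'}\to0 .$$

The first bound proves (1). It also proves (2) by the min–max principle.

For (3), put $A=C+\lambda'$, $G=C_n+\lambda'$, $r=(s-1)/2$ and $\psi(\lambda)=\lambda^r\omega(\log\lambda)$. We claim that

$$\|\psi(G)^{-1}\psi(A)-I\|\to0.\tag{B.2}$$

Cauchy's formula gives

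$$G^{-r}A^r-I=\frac1{2\pi i}\int_{\operatorname{Re}z=\lambda'/2}z^{-r}(G-z)^{-1}(A-G)(A-z)^{-1}A^r\,dz.$$

On this line, $|\lambda-z|\gtrsim\lambda+|z|$ for all $\lambda\ge\lambda'$. Also $A\preceq2G$ and $\|A\|\le2$. With $\gamma=\min(r,1/2)/2$, it follows that

$$\|(G-z)^{-1}A^{1/2}\|\lesssim|z|^{-1/2},\qquad\|A^{1/2+r}(A-z)^{-1}\|\lesssim|z|^{\gamma-1/2}.$$

Hence $\|G^{-r}A^r-I\|\lesssim\Delta(\lambda')(\lambda')^{\gamma-r}$. The square of this bound is $O(\rho(\lambda')^{2\gamma-s})$, which tends to zero.

The logarithm is operator monotone, so $\|\log G-\log A\|\le-\log(1-\Delta(\lambda'))\to0$. Theorem A.2 then gives $\|\omega(\log G)-\omega(\log A)\|\to0$. Since $\psi(G)^{-1}\psi(A)=\omega(\log G)^{-1}G^{-r}A^r\omega(\log A)$, this proves (B.2).

Write $f^*=\psi(C)u$ with $\|u\|_{\mathcal H}\le1$. Define

$$f_1=1(C\ge\lambda'')f^*,\qquad f^\circ=1(C_n\ge\lambda'')f_1 .$$

Uniformly for $\lambda\ge\lambda''$, we have $\psi(\lambda+\lambda')\sim\psi(\lambda)$. So $\|\psi(A)^{-1}f_1\|_{\mathcal H}\le1+o(1)$, and (B.2) gives $\|\psi(G)^{-1}f_1\|_{\mathcal H}\le1+o(1)$. Restricting to the eigenvalues $\hat\lambda_j\ge\lambda''$ yields the stated bound on $\theta^\circ$.

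Finally, the bound on $\psi(G)^{-1}f_1$ gives $\|f_1-f^\circ\|_*^2\lesssim(\lambda'')^s$. Part (1) and the source condition give $\|f^*-f_1\|_*^2\lesssim(\lambda'')^s$. Both are $o(\rho)$. ∎

### B.4 Proof of Lemma 6.3

Write $Y=R\nu$ with $R=\|Y\|$. Put $c=\langle\vartheta,\nu\rangle$ and $w=R-(k-1)/R$. Then $\hat\vartheta=w_+\nu$, and

$$\|\hat\vartheta-\vartheta\|^2=(w_+-c)^2+\|\vartheta\|^2-c^2,\qquad\|\vartheta\|^2-c^2=\min_g\|gY-\vartheta\|^2.$$

For fixed $R$, the product of $\exp(\frac\eta2\|\hat\vartheta-\vartheta\|^2)$ and the density of $Y$ is proportional to $\exp(c(R-\eta w_+))$, which increases with $c$. Replacing $\nu$ by $-\nu$ shows that $\{c<0\}$ contributes no more to the expectation than $\{c\ge0\}$. It therefore suffices to prove, for $c\ge0$, that

$$\mathbb E\big[e^{\frac\eta2(w_+-c)^2}\bigm|\nu\big]\le\frac1{1-2\eta}.\tag{B.3}$$

Given $\nu$, the density of $R$ is proportional to $e^{-V}$, where

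$$V(R)=\tfrac12(R-c)^2-(k-1)\log R+\text{const}.$$

The function $V$ is convex and $V'=w-c$. Let $R_0$ be its minimizer, at which $w=c$, and choose the constant so that $V(R_0)=0$.

Where $w\ge0$, we have $dw/dR=1+(k-1)/R^2\le2$. Changing variables gives

$$V(R)=\int_c^w(w'-c)\frac{dR}{dw'}\,dw'\ge\frac14(w-c)^2 .$$

Where $w<0$, the function $V$ is decreasing, so it is at least its value at $w=0$. In both cases $(w_+-c)^2\le4V$.

By convexity, $(1-2\eta)V(R_0+t)\ge V(R_0+(1-2\eta)t)$. Therefore $\int e^{-(1-2\eta)V}\le(1-2\eta)^{-1}\int e^{-V}$, which proves (B.3). ∎

### B.5 Proof of Theorem 5.3

(a) Work on $\mathcal E$, with $g_j=1-(1-\hat\lambda_j)^T\le\min(1,T\hat\lambda_j)$. For independent standard Gaussians $\tilde\xi_j$,

$$h_g-f^*=-(I-C_n)^Tf^*+\varepsilon\sum_jg_j\tilde\xi_j\hat e_j .$$

The operator $(I-C_n)^T$ is a contraction for $\|\cdot\|_*$. By Lemma 6.2(3), the first term has squared $\|\cdot\|_*$-norm

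$$\lesssim\sup_{0\le\lambda\le1}\lambda^s(1-\lambda)^{2T}+o(\rho)\lesssim\rho .$$

The second has squared norm at most $(1+T\lambda_*)\varepsilon^2\sum_jg_j\tilde\xi_j^2$, and $T\lambda_*\le1$. With probability at least $1-\delta/4$, this is $O(\varepsilon^2(\sum_jg_j+\tau))$.

Put $k=\lceil T^{1/\beta}\rceil\lesssim J$. The variational formula for sums of eigenvalues gives

$$\sum_{j>k}\hat\lambda_j\le\frac1n\sum_i\sum_{j>k}\lambda_je_j(x_i)^2 .$$

The right side averages i.i.d. variables in $[0,1]$ with mean $O(k^{1-\beta})$. By Bernstein's inequality, it is $O(k^{1-\beta}+\tau/n)$ with probability at least $1-\delta/4$. Since $T\le n$,

$$\sum_jg_j\le k+T\sum_{j>k}\hat\lambda_j\lesssim J+\tau .$$

Lemmas 6.2(1) and 6.1 complete the proof.

(b) Let $\mathbf G$ be the normalized Gram matrix of $K^{(q)}$, and put $\mathbf A_t=\sum_{l<t}(I-\mathbf G)^l$, so that $\|\mathbf A_t\|\le t$. The estimator is

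$$h=\frac1n\sum_iK^{(q)}(\cdot,x_i)(\mathbf A_t\mathbf y)_i .$$

Choose $j=\lceil c_1J\rceil$ with $c_1$ so small that $\varphi_j^2\ge4\mathcal Q_1(c_0J)$.

Suppose first that $t\lambda_j^q\le1/8$, and take $f^*=\varphi_je_j$. We have $\langle h,e_j\rangle_P=\lambda_j^qe_j(S)^\top\mathbf A_t\mathbf y/n$. On $\mathcal E$ we have $\|e_j\|_n^2\le2$, so this coefficient has conditional mean at most $\varphi_j/4$ and variance $O(1/n)$. With probability tending to 1, the risk is at least $\varphi_j^2/2\ge2\mathcal Q_1(\tau)$.

Now suppose $t\lambda_j^q>1/8$. Work under the admissible law $\mathbb Q_\eta$, and let $V=\operatorname{span}(e_1,\dots,e_p)$. The empirical Gram matrix of $e_1,\dots,e_{3p}$ is $I+o(1)$. So the $3p$-th eigenvalue $\mu$ of $\mathbf G$ is at least $\lambda_{3p}^q/2$. In particular, $t\mu\gtrsim1$ and $\mu\ge\lambda_*^q$.

Consider the linear map $\mathbf y\mapsto h$. On the span of the leading $3p$ eigenvectors of $\mathbf G$, it satisfies

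$$\|h\|_n\gtrsim\|\mathbf y\|/\sqrt n,\qquad\lambda_*\|h\|_{\mathcal H}^2\le\|h\|_P^2+\lambda_*^q\|h\|_{K^{(q)}}^2\le\|h\|_P^2+\|h\|_n^2 .$$

Here $\|\cdot\|_{K^{(q)}}$ is the norm of the reproducing kernel Hilbert space of $K^{(q)}$. Lemma 6.2(1) gives $\|h\|_P\ge\|h\|_n/2$ on this span. As a map into $L^2(P)$, the estimator thus has $3p$ singular values $\gtrsim n^{-1/2}$. At least $p$ of them remain after restricting the input to $(\operatorname{range}\Phi)^\perp$ and projecting the output onto $V^\perp$.

Given $S$, the component of $\mathbf y$ in $(\operatorname{range}\Phi)^\perp$ is isotropic Gaussian with variance $\sigma^2$ and is independent of the other component. By Anderson's inequality, $\operatorname{dist}_P(h,V)^2$ stochastically dominates a constant times $\chi_p^2/n$. Since $\bar f\in V$, we get $\|h-\bar f\|_P^2\gtrsim J/n$ with $\mathbb Q_\eta$-probability tending to 1. Inequality (6.5) and Lemma 6.4 finish the proof. ∎
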